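# Gradient Descent Learns Butterfly Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A butterfly network represents an $N\times N$ matrix as a product of $\log_2N$ sparse factors, in the pattern of the fast Fourier transform. We prove that unconstrained gradient descent, started with scaled identity hidden layers and a zero output layer, factorizes every real or complex butterfly matrix with nonzero diagonal in $\mathrm{poly}(N,\mu)\log(1/\varepsilon)$ iterations. Here $\mu$ is the ratio between the largest and the smallest nonzero modulus of an entry. The analysis covers all linear networks with at most one path between each input and output, and weighted losses that have spurious local minima. For the Fourier and Hadamard transforms, gradient descent needs only $N(\log_2N+1)$ entries and nearly linear total time.

## 1 Introduction

Products of sparse matrices are a common replacement for dense layers, since they are cheaper to store and to apply [1, 4, 5]. They are trained by gradient methods like any other layer. However, the convergence theory of deep linear networks relies on dense factors, and does not cover them.

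The basic example is the butterfly network
$$f(\boldsymbol x)=W_LW_{L-1}\cdots W_1\boldsymbol x,\qquad N=2^L,$$
where the entry $(i,j)$ of the $N\times N$ matrix $W_l$ may be nonzero only if the binary expansions of $i$ and $j$ agree outside bit $l$. It represents the Hadamard matrix, and the Fourier matrix with bit-reversed columns. Dao et al. [5] recovered such fast transforms numerically by gradient methods, with a search over learning rates and random seeds.

Whether gradient descent provably solves this problem has been left open. Ailon et al. [1] observe that sparsity defeats the analyses of dense networks. Le et al. [13] note that gradient methods lack guarantees for it, and develop an algebraic algorithm instead. We show that gradient descent succeeds from a fixed initial point, without projection, regularization or extra width.

**Our Contributions.** We study linear networks in which each input is joined to each output by at most one path. If the hidden layers start at the identity and the output layer starts at zero, then the signs and phases of the target do not affect the dynamics, and no weight ever takes a wrong sign. This leads to the following results.

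- Gradient descent converges linearly, in polynomially many iterations (Theorem 4.2). This holds even for weighted losses with spurious local minima.
- When entries are missing, we characterize the observation patterns for which gradient flow recovers the whole target (Theorem 4.1).
- For the Fourier and Hadamard matrices, gradient descent takes $\Theta(N)$ iterations on the full loss. On a smallest possible set of entries, it takes $N\,\mathrm{polylog}(N)\log(1/\varepsilon)$ operations in total (Section 5).
- Real targets are learned from polynomially many noisy samples (Section 6).

### 1.1 Related work

**Sparse linear networks.** One line of work studies the landscape. For two factors with fixed supports, [12] proves NP-hardness in general, and rules out spurious valleys for a family of supports that includes the two-factor butterfly. [1] describes the critical points of an encoder–decoder network containing a butterfly, and shows that local minima are global when the butterfly is frozen. Neither gives a convergence rate. For the related tree tensor networks, [9] shows that a benign landscape can coexist with computational hardness.

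A second line replaces gradient descent by hierarchical low-rank approximation. [21] proves exact recovery and uniqueness of the factors up to rescaling, and [13, 15] prove approximation guarantees. These algorithms are fast, and exact factorization is easy by direct methods. Our subject is the behavior of gradient descent itself.

**Dense linear networks.** [2, 3] prove convergence under conditions on the target or the initial loss, and [6] does so for wide networks. [16] shows that a wrong sign can cost time exponential in the depth. Wu, Wang and Ma [19] avoid this with identity hidden layers and a zero output layer; see also [20]. We use their initialization, and their way of bounding the drift of a conserved quantity under discrete steps. Their gradient bound needs a conserved *matrix* between consecutive layers. Sparsity destroys this invariant and leaves the scalar invariant of each neuron [7], so we need a different gradient bound. The effect of imbalance on convergence rates is also studied in [14].

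**Signs and positivity.** The importance of signs in sparse training is emphasized in [10]. Nonnegativity removes spurious minima from rank-one recovery [8], while weights on the entries can create them [17]. The entropy function in Section 4.1 is of a type familiar from mass-action kinetics [11] and diagonal networks [18].

## 2 Preliminaries

A network has layers of neurons $V_0,\dots,V_L$, with $L\ge2$, and a set $E$ of edges. The edges of layer $l$ go from $V_{l-1}$ to $V_l$. The neurons of $V_0$ are inputs, those of $V_L$ are outputs, and the others are hidden. A *path* runs from an input to an output, and we assume that every neuron lies on one.

The network is *unique-path* if each input and output are joined by at most one path. Examples are butterflies of any radix, truncated butterflies [1] and Monarch matrices [4].

Let $\Delta_l\ge2$ bound the out-degrees in $V_{l-1}$, and let $N$ bound all the widths $|V_l|$ as well as $\Delta_1\cdots\Delta_L$. For the butterfly, $N$ is the dimension. In general,
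$$2L\le2^L\le N,\qquad |E|\le N^2. \tag{2.1}$$

Real or complex weights $w=(w_e)_{e\in E}$ define layer matrices $W_l$ and the product $M(w)=W_L\cdots W_1$. We index the entries of $M$ by paths, so that $M_p=\prod_{e\in p}w_e$. Entries without a path are zero. Given a target $\Phi=M(c)$ and loss weights $\omega_p\in[0,1]$, the objective is
$$\mathcal R(w)=\frac12\sum_p\omega_p\,|M_p-\Phi_p|^2. \tag{2.2}$$
The choice $\omega\equiv1$ is the factorization problem of [5], or equivalently regression on whitened data. A zero $\omega_p$ is a missing entry. Unless stated otherwise, we assume $\Phi_p\ne0$ for every path.

Gradient descent with layerwise learning rates is
$$W_l(t+1)=W_l(t)-\eta_l\nabla_l\mathcal R(t),\qquad l=1,\dots,L, \tag{2.3}$$
where $\nabla_l$ is the gradient with respect to the weights of layer $l$, and $\mathbb C$ is identified with $\mathbb R^2$.

Layerwise rates are only a convenience. Let $\eta$ be their geometric mean and $s_l=\sqrt{\eta/\eta_l}$. Since $\prod_ls_l=1$, the matrices $s_lW_l(t)$ have the same product, and they follow gradient descent with the single rate $\eta$.

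**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{2,\infty}$ for the largest row norm. Let $M_{p\setminus e}$ be the product of the weights on $p$ other than $w_e$. For real weights and target,
$$\partial_e\mathcal R=\kappa_ew_e-\beta_e,\qquad \kappa_e=\sum_{p\ni e}\omega_pM_{p\setminus e}^2,\qquad \beta_e=\sum_{p\ni e}\omega_p\Phi_pM_{p\setminus e}. \tag{2.4}$$
Consequently, for every $h\in\mathbb R^E$,
$$\sum_eh_ew_e\,\partial_e\mathcal R=\sum_p\omega_p(M_p-\Phi_p)M_p\sum_{e\in p}h_e. \tag{2.5}$$

## 3 Identity–zero initialization

We first define the initialization, then explain by two examples why signs matter, and finally show how it removes them.

**Definition.** Choose one incoming edge at each hidden neuron, called its *skip edge*, and let $S$ be the set of skip edges. The *identity–zero initialization* is
$$w_e(0)=1\quad(e\in S),\qquad w_e(0)=0\quad(e\notin S). \tag{3.1}$$

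In the butterfly, call an edge *straight* if it joins equal indices and *cross* otherwise. We take the straight edges of layers $1,\dots,L-1$ as skip edges. Then $W_1(0)=\dots=W_{L-1}(0)=I$ and $W_L(0)=0$, which is the zero-asymmetric initialization of [19].

**The role of signs.** Suppose instead that all $L$ butterfly layers start at the identity, with a common learning rate and $\omega\equiv1$. Let $L$ be even and let every entry of $\Phi$ be $-1$. By symmetry, all straight edges keep a common weight $a$ and all cross edges a common weight $b$. Each row of $M$ sums to $(a+b)^L\ge0$. Hence $\langle M,\Phi\rangle\le0$, and the loss never falls below that of the zero matrix.

With unequal loss weights, wrong signs can also form local minima.

**Proposition 3.1.** *Consider the real butterfly with $\Phi_p=1$ for all $p$. Let $\omega_p=1$ if $p$ has an even number of cross edges, and $\omega_p=1/4$ otherwise. Then $\mathcal R$ has a local minimum with positive loss, for every $L\ge2$.*

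*Proof.* Give the straight edges weight $a=(3/5)^{1/L}$ and the cross edges weight $-a$. Nearby, use the coordinates $h_e=\log|w_e|$, and put $h_p=\sum_{e\in p}h_e$. An even path contributes $\frac12(\exp h_p-1)^2$ to the loss, and an odd path contributes $\frac18(\exp h_p+1)^2$.

At $\exp h_p=3/5$, both functions have positive second derivative, and their first derivatives are $-6/25$ and $6/25$. Each edge lies on equally many even and odd paths. So the point is critical, and $\mathcal R$ is convex in $h$ around it. ∎

The next lemma is an explicit form of uniqueness up to rescaling, cf. [21].

**Lemma 3.2 (Normal form).** *Let $A=M(c)$ with all $c_e\neq0$. There are weights $\hat c$ with $M(\hat c)=A$ and $\hat c_e=1$ on $S$. Every other $\hat c_e$ equals $A_p$ or $A_p/A_{p'}$ for some paths $p,p'$.*

*Proof.* Each hidden neuron $v$ is reached from an input by a chain of skip edges. Let $\pi_v$ be the product of $c$ along this chain, and set $\pi_v=1$ for inputs and outputs. For $e=(u,v)$, define $\hat c_e=c_e\pi_u/\pi_v$. Path products are unchanged, and $\hat c_e=1$ on $S$.

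Let $p$ follow the skip chain to $u$, then $e$, then any route to an output. If $v$ is an output, then $A_p=\hat c_e$. Otherwise let $p'$ follow the skip chain to $v$ and then the same route. Then $A_p/A_{p'}=\hat c_e$. ∎

**Lemma 3.3 (Removal of phases).** *Let $\hat c$ be the normal form of $\Phi$ and $\sigma_e=\hat c_e/|\hat c_e|$. From (3.1), gradient descent and gradient flow satisfy $w_e(t)=\sigma_e\tilde w_e(t)$, where $\tilde w(t)$ is the real trajectory for the target $(|\Phi_p|)_p$. The two trajectories have equal losses.*

*Proof.* Multiplying each $w_e$ by $\sigma_e$ multiplies $M_p$ by $\Phi_p/|\Phi_p|$, so it turns one loss into the other. This map is a linear isometry of each layer. It fixes the initialization, because every edge has $\sigma_e=1$ or $w_e(0)=0$. Finally, the gradient for a real target is real at real weights. ∎

The zero output layer is essential here, since the phases of the normal form in that layer are arbitrary. In the proofs we may now assume that $w$ is real and that $\Phi_p$ and $\hat c_e$ are positive.

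## 4 Main results

We begin with gradient flow, where the argument is short and allows missing entries. We then give the polynomial bound for discrete steps, whose supporting lemmas are proved in Appendix A.

### 4.1 Continuous-time gradient descent

**Definition.** The set $\Omega=\{p:\omega_p>0\}$ is *traceable* if the edges outside $S$ can be ordered as $e_1,e_2,\dots$ so that each $e_k$ lies on a path $p_k\in\Omega$ whose other edges belong to $S\cup\{e_1,\dots,e_{k-1}\}$.

**Theorem 4.1 (Continuous time).** *In a unique-path network, the flow $\dot w=-\nabla\mathcal R$ from (3.1) satisfies $M(t)\to\Phi$ if and only if $\Omega$ is traceable.*

*Proof.* If $w\ge0$ and $w_e=0$, then $\dot w_e=\beta_e\ge0$ by (2.4). So the flow stays nonnegative. Define
$$H(w)=\sum_e\hat c_e^2\,\varphi(w_e/\hat c_e),\qquad \varphi(s)=\tfrac14(2s^2\log s-s^2+1)\ge0 .$$
This function is $C^1$ on the nonnegative orthant, with $\partial_eH=w_e\log(w_e/\hat c_e)$. Put $\rho_p=M_p/\Phi_p$ and $\psi(\rho)=\rho(\rho-1)\log\rho$, with $\psi(0)=0$. By (2.5),
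$$\langle\nabla H,\nabla\mathcal R\rangle=\sum_p\omega_p\Phi_p^2\,\psi(\rho_p)\ge0. \tag{4.1}$$
Hence $H$ is nonincreasing, and all weights stay below some $B\ge1$.

Let $\theta=\min_p\Phi_p/B^{L-1}$. If $w_e<\theta$, then $M_p<\Phi_p$ for all $p\ni e$, so $\dot w_e\ge0$. A weight that is positive at some time is therefore bounded away from zero afterwards.

Suppose $\Omega$ is traceable. By induction every $w_{e_k}$ becomes positive, because the path $p_k$ eventually gives $\beta_{e_k}>0$. Thus every accumulation point $\bar w$ is a critical point with positive weights. By (4.1), $M_p(\bar w)=\Phi_p$ on $\Omega$. The normal forms of $M(\bar w)$ and $\Phi$ agree on $S$, and the equation for $p_k$ shows inductively that they agree on $e_k$. So $M(\bar w)=\Phi$, which gives $M(t)\to\Phi$.

If $\Omega$ is not traceable, extend $S$ by the rule in the definition to a maximal set $T\neq E$. An observed path with an edge outside $T$ has at least two such edges. The weights outside $T$ therefore stay zero, and so does some $M_p$. ∎

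*Remark.* For the butterfly, let $\Omega_0$ consist of the $N(L+1)$ paths with at most one cross edge. Every superset of $\Omega_0$ is traceable: list the straight edges of layer $L$, then all cross edges. No smaller set of entries determines a generic target, since the normal form has $N(L+1)$ free parameters.

### 4.2 Discrete-time gradient descent

**Theorem 4.2 (Discrete time).** *Consider a unique-path network with $\omega_p\ge\omega_{\min}>0$. Suppose $\|\Phi\|^2\le\omega_{\min}$ and $|\Phi_p|\ge m$ for all $p$, where $0<m\le1/N$. Choose*
$$\eta_L=\frac1{10LN^2},\qquad\eta_{L-1}=\frac{\eta_L}{4N},\qquad\eta_l=\frac{\eta_{l+1}}{4\Delta_{l+1}}\quad(l\le L-2). \tag{4.2}$$
*Then gradient descent (2.3) from (3.1) satisfies*
$$\mathcal R(t)\le(1-\eta_1\lambda^2)^t\,\mathcal R(0),\qquad\lambda=\frac{\omega_{\min}\,m^2}{64N\log(1/m)}.$$

Since $\eta_1\ge16\eta_L/N^4$, the loss reaches $\varepsilon$ within
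$$O\!\left(LN^8\,\omega_{\min}^{-2}\,m^{-4}\log^2(1/m)\,\log(1/\varepsilon)\right)$$
iterations. The bound on $\|\Phi\|$ is a normalization: for the target $s\Phi$, divide the hidden learning rates by $s^2$. In particular, the theorem covers the loss of Proposition 3.1.

**Corollary 4.3.** *Let $\Phi$ be a butterfly matrix with $\|\Phi\|=1$ and no zero on its diagonal. Other entries may vanish. Let $\mu$ be the ratio between the largest and the smallest nonzero modulus of an entry. For $\omega\equiv1$, gradient descent with (3.1) and (4.2) reaches loss $\varepsilon$ in $\tilde O(N^{12}\mu^4)\log(1/\varepsilon)$ iterations.*

*Proof.* Write $\Phi=M(c)$. All straight edges have $c_e\ne0$. An edge with $c_e=0$ starts at zero and stays there, because $M_p=\Phi_p=0$ on every path through it. Delete these edges and apply Theorem 4.2 with $m=1/(N\mu)$. ∎

*Remark.* (1) If the $c_e$ are independent standard Gaussians, then $\mathbb E|\Phi_p|^2=1$ and $\mathbb E|\Phi_p|^{-1/2}\le2^L$. Markov's inequality and a union bound give $\mu\le N^{10}$ with probability at least $1-2/N$. Random butterflies are thus learned in polynomial time. (2) The diagonal condition cannot simply be dropped. For the anti-diagonal permutation matrix, (3.1) is a critical point.

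#### 4.2.1 Overview of the proof

For a hidden neuron $v\in V_l$, let $\mathrm{in}_v$ and $\mathrm{out}_v$ be the sums of squares of its incoming and outgoing weights. Define
$$D_v=\mathrm{in}_v-\frac{\eta_l}{\eta_{l+1}}\,\mathrm{out}_v .$$
Besides nonnegativity, we maintain three conditions.

**Approximate invariance.** For all hidden $v$,
$$\tfrac12\le D_v\le\tfrac32,\qquad\text{and}\qquad\|M-\Phi\|\le1. \tag{4.3}$$

**Weight bounds.** For all hidden $v$,
$$\tfrac12\le\mathrm{in}_v\le2,\qquad\text{and}\qquad\|W_L\|^2\le2N. \tag{4.4}$$

**Gradient bound.**
$$\|\nabla\mathcal R\|\ge\lambda\|M-\Phi\|. \tag{4.5}$$

**Lemma 4.4.** *Condition (4.3) implies (4.4).*

**Lemma 4.5.** *If $w\ge0$, then (4.3) implies (4.5).*

Lemma 4.5 is the main step. Bounding the error layer by layer would lose a polynomial factor at each layer, and give only $N^{O(\log N)}$. We show instead that when the gradient is small, each ratio $M_p/\Phi_p$ is close to $0$ or close to $1$. The first possibility is then excluded by a combinatorial argument, in which errors do not accumulate.

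**Lemma 4.6.** *Suppose $w\ge0$ and (4.3) holds, and mark values after one step by $+$. Then $w^+\ge0$,*
$$\mathcal R^+\le\mathcal R-\frac12\sum_l\eta_l\|\nabla_l\mathcal R\|^2,\qquad\text{and}\qquad|D_v^+-D_v|\le2\eta_L(\mathcal R-\mathcal R^+).$$

*Proof of Theorem 4.2.* Initially $w\ge0$, $\|M-\Phi\|\le1$ and $3/4\le D_v\le1$. Suppose that $w\ge0$ and (4.3) hold at times $0,\dots,t$. Lemma 4.6 gives $w(t+1)\ge0$ and
$$\omega_{\min}\|M(t+1)-\Phi\|^2\le2\mathcal R(t+1)\le2\mathcal R(0)\le\omega_{\min}.$$
Summing its last inequality over time,
$$|D_v(t+1)-D_v(0)|\le2\eta_L\mathcal R(0)\le\tfrac14 .$$
So (4.3) holds at time $t+1$, and by induction at all times. Lemmas 4.5 and 4.6 now give
$$\mathcal R^+\le\mathcal R-\tfrac12\eta_1\lambda^2\|M-\Phi\|^2\le(1-\eta_1\lambda^2)\mathcal R.\qquad∎$$

## 5 Fast transforms

All entries of the Fourier and Hadamard matrices have the same modulus. By Lemma 3.3, learning them is the same as learning a constant matrix. This gives much sharper bounds, with one learning rate for all layers. The proofs are in Appendix B.

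**Theorem 5.1 (All entries).** *Let $\Phi$ be a butterfly matrix with $|\Phi_p|=N^{-1/2}$, and let $\omega\equiv1$. Gradient descent from (3.1) with learning rate $1/(32L)$ reaches $\mathcal R(t)\le\varepsilon\mathcal R(0)$ in $O(N+L\log(1/\varepsilon))$ iterations. It needs $\Omega(N)$ iterations to halve the loss.*

Discarding most entries makes training much faster.

**Theorem 5.2 (Fewest entries).** *Let $L\ge3$, let $\Phi$ be a butterfly matrix with $|\Phi_p|=1$, and let $\omega$ be the indicator of $\Omega_0$. For a sufficiently large absolute constant $C$, gradient descent from (3.1) with learning rate $L^{-C}$ recovers all $N^2$ entries to accuracy $\varepsilon\le1/2$ in $L^{O(1)}\log(1/\varepsilon)$ iterations.*

An iteration on $\Omega_0$ costs $O(NL^2)$ operations. The total cost is $N\,\mathrm{polylog}(N)\log(1/\varepsilon)$, which matches the number of weights up to logarithmic factors.

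## 6 An extension to noisy samples

Let the weights and the target be real. Given samples $(\boldsymbol x_k,\boldsymbol y_k)_{k=1}^n$, consider the empirical loss $\frac1{2n}\sum_k\|M\boldsymbol x_k-\boldsymbol y_k\|^2$, and put
$$\Sigma=\frac1n\sum_k\boldsymbol x_k\boldsymbol x_k^{\mathsf T},\qquad Z=\frac1n\sum_k(\boldsymbol y_k-\Phi\boldsymbol x_k)\boldsymbol x_k^{\mathsf T}.$$
This loss lacks the symmetry of Lemma 3.3, but the weights still keep the correct signs.

**Theorem 6.1.** *Suppose $\|\Phi\|\le1/2$ and $|\Phi_p|\ge m$, where $0<m\le1/N$. Define $\lambda$ as in Theorem 4.2 with $\omega_{\min}=1$, and let $\delta=\lambda/(2N\sqrt L)$. If $\|\Sigma-I\|\le\delta$ and $\|Z\|\le\delta$, then gradient descent on the empirical loss with (3.1) and (4.2) satisfies*
$$\|M(t)-\Phi\|^2\le2\left(1-\frac{\eta_1\lambda^2}{16}\right)^t+\frac{50LN^2}{\lambda^2}\|Z\|^2 .$$

The proof is in Appendix C. For standard Gaussian inputs and independent centered noise of variance $s^2$ per coordinate, $\mathbb E\|\Sigma-I\|^2\le2N^2/n$ and $\mathbb E\|Z\|^2\le s^2N^2/n$. So $\mathrm{poly}(N,1/m,s,1/\varepsilon)$ samples and iterations give error $\varepsilon$ with probability $0.99$.

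## 7 Conclusion

From identity hidden layers and a zero output layer, gradient descent on a unique-path network behaves as if the target were positive. This gives polynomial-time convergence for butterfly networks, including for losses with spurious local minima.

We have not optimized the exponents in Theorem 4.2. Our results assume that the support, including any permutation of the inputs, is known. They do not cover butterflies with blocks of higher rank or products of several butterflies, where an entry is a sum over many paths.

## References

[1] N. Ailon, O. Leibovitch, V. Nair. Sparse linear networks with a fixed butterfly structure: theory and practice. UAI, 2021.

[2] S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.

[3] P. Bartlett, D. Helmbold, P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. ICML, 2018.

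[4] T. Dao et al. Monarch: expressive structured matrices for efficient and accurate training. ICML, 2022.

[5] T. Dao, A. Gu, M. Eichhorn, A. Rudra, C. Ré. Learning fast algorithms for linear transforms using butterfly factorizations. ICML, 2019.

[6] S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. ICML, 2019.

[7] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.

[8] S. Fattahi, S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. JMLR, 2020.

[9] Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

[10] A. Gadhikar, T. Jacobs, C. Zhou, R. Burkholz. Sign-In to the lottery: reparameterizing sparse training from scratch. 2025.

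[11] F. Horn, R. Jackson. General mass action kinetics. Arch. Rational Mech. Anal., 1972.

[12] Q.-T. Le, E. Riccietti, R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. SIAM J. Matrix Anal. Appl., 2023.

[13] Q.-T. Le, L. Zheng, E. Riccietti, R. Gribonval. Butterfly factorization with error guarantees. arXiv:2411.04506, 2024.

[14] H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.

[15] D. Persson, P. Beckman, T. Chen, D. Halikias, C. Musco. A recursive butterfly factorization with optimality guarantees. arXiv:2607.29361, 2026.

[16] O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.

[17] N. Srebro, T. Jaakkola. Weighted low-rank approximations. ICML, 2003.

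[18] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[19] L. Wu, Q. Wang, C. Ma. Global convergence of gradient descent for deep linear residual networks. NeurIPS, 2019.

[20] H. Zhang, Y. Dauphin, T. Ma. Fixup initialization: residual learning without normalization. ICLR, 2019.

[21] L. Zheng, E. Riccietti, R. Gribonval. Efficient identification of butterfly sparse matrix factorizations. SIAM J. Math. Data Sci., 2023.

## Appendix A. Proofs for discrete-time gradient descent

### A.1 Weight bounds

For a neuron $v$, let $f_v$ list the products of weights along all routes from an input to $v$. Let $g_v$ list the products along all routes from $v$ to an output. An empty route has product $1$. Then
$$\|f_v\|^2=\sum_{e=(u,v)}w_e^2\|f_u\|^2,\qquad\|M\|^2=\sum_{v\in V_{L-1}}\mathrm{out}_v\|f_v\|^2. \tag{A.1}$$
The second identity uses uniqueness of paths. In particular, for arbitrary weights,
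$$\|W_L\cdots W_1\|\le\|W_L\|\prod_{l<L}\|W_l\|_{2,\infty}. \tag{A.2}$$

*Proof of Lemma 4.4.* We have $\mathrm{in}_v\ge D_v\ge1/2$. By (A.1), $\|f_v\|^2\ge2^{1-L}\ge2/N$ on $V_{L-1}$. Since $\|M\|\le2$, it follows that $\|W_L\|^2\le2N$.

For $v\in V_{L-1}$, this gives $\mathrm{in}_v\le\frac32+\frac{2N}{4N}=2$. Now let $l\le L-2$, and suppose the upper bound holds on $V_{l+1}$. Each $v\in V_l$ then has $\mathrm{out}_v\le2\Delta_{l+1}$, so $\mathrm{in}_v\le\frac32+\frac12=2$. ∎

### A.2 Gradient bound

*Proof of Lemma 4.5.* Since $\|M-\Phi\|\le1$, we may assume $\|\nabla\mathcal R\|<\lambda$. By (4.4), (2.1) and (A.1),
$$\|w\|^2\le2NL\le N^2,\qquad N^{-1/2}\le\|f_v\|\le N^{1/2}\quad(v\notin V_L).$$
Call a path *small* if $\rho_p<1/4$, and *good* if $3/4<\rho_p<5/4$.

**Step 1: every path is small or good.** By Lemma 3.2, $m\le\hat c_e\le1/m$. Also $w_e\le N\le1/m$, and $s|\log s|\le1/2$ on $[0,1]$. Therefore $|\partial_eH|\le\frac12+2w_e\log(1/m)$. With $|E|\le N^2$, this gives $\|\nabla H\|\le3N\log(1/m)$.

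Every term in (4.1) is nonnegative, so for each $p$,
$$\psi(\rho_p)<\frac{3N\log(1/m)\,\lambda}{\omega_{\min}m^2}=\frac3{64}.$$
But $\psi\ge\frac3{16}\cdot\frac14$ on $[1/4,3/4]$, and $\psi\ge\frac1{16}$ on $[5/4,\infty)$.

**Step 2: every edge lies on a good path.** Let $e=(u,v)$, where $v$ is an output or lies on a good path. In the first case $\|g_v\|=1$. In the second, $\|f_v\|\|g_v\|\ge3m/4$. In both cases $\|g_v\|\ge\frac34mN^{-1/2}$. As the weights are nonnegative,
$$\sum_{p\ni e}M_{p\setminus e}=\|f_u\|_1\|g_v\|_1\ge\|f_u\|\|g_v\|\ge\frac{3m}{4N}.$$
If all paths through $e$ were small, we would get
$$-\partial_e\mathcal R=\sum_{p\ni e}\omega_p\Phi_p(1-\rho_p)M_{p\setminus e}\ge\frac{9\omega_{\min}m^2}{16N}>\lambda,$$
a contradiction. So $e$, and hence $u$, lies on a good path. The claim follows by induction from the output layer downwards.

**Step 3: every path is good.** Let two good paths $p,p'$ share a neuron. Exchanging their parts after that neuron gives paths $\tilde p,\tilde p'$ with
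$$\rho_{\tilde p}\,\rho_{\tilde p'}=\rho_p\,\rho_{p'}>\tfrac9{16}.$$
By Step 1, both new ratios are below $5/4$. Hence both exceed $9/20$, and by Step 1 again both paths are good.

Now take any path $(e_1,\dots,e_L)$. By Step 2, some good path begins with $e_1$. If a good path begins with $e_1,\dots,e_l$, apply the exchange at the end of $e_l$, using a good path through $e_{l+1}$. The result is a good path beginning with $e_1,\dots,e_{l+1}$. By induction, the given path is good.

**Step 4: the bound.** All weights are now positive. Apply Lemma 3.2 to the weights $w_e/\hat c_e$, whose path products are the $\rho_p$. The logarithm $h$ of the normal form satisfies $\sum_{e\in p}h_e=\log\rho_p$ and
$$\max_e|h_e|\le2\max_p|\log\rho_p|\le\frac83\max_p|\rho_p-1|\le\frac8{3m}\|M-\Phi\|.$$
Since $\psi(\rho)\ge\min(\rho,1)(\rho-1)^2$, identity (2.5) gives
$$\frac34\omega_{\min}\|M-\Phi\|^2\le\sum_eh_ew_e\,\partial_e\mathcal R\le\frac{8N}{3m}\|M-\Phi\|\,\|\nabla\mathcal R\|.$$
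Thus $\|\nabla\mathcal R\|\ge\frac{9\omega_{\min}m}{32N}\|M-\Phi\|\ge\lambda\|M-\Phi\|$. ∎

### A.3 One-step analysis

*Proof of Lemma 4.6.* By (4.4), the factors in (A.2) are at most $\sqrt{2N}$ for the last layer and $\sqrt2$ for the others. These bounds exceed $1$, and their product is at most $N$. The derivative $M'[X]$ in a direction $X=(X_1,\dots,X_L)$ is a sum of products in which one $W_l$ is replaced by $X_l$. So (A.2) gives
$$\|M'[X]\|\le N\sum_l\|X_l\|\le N\sqrt L\,\|X\|. \tag{A.3}$$
In particular, $\kappa_e\le N^2$ and $\|\nabla_l\mathcal R\|\le N$. For an edge of layer $l$,
$$w_e^+=(1-\eta_l\kappa_e)w_e+\eta_l\beta_e\ge0.$$

Each layer moves by at most $\eta_LN\le1/(4L)$. On the segment from $w$ to $w^+$, each of the $L$ bounds above therefore grows by a factor at most $1+1/(2L)$, and their product stays below $2N$. On this segment,
$$\|M\|\le2N,\qquad\|M'[X]\|\le2N\sqrt L\|X\|,\qquad\|M''[X,X]\|\le2NL\|X\|^2.$$
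The operator norm of the Hessian of $\mathcal R$ is thus at most $4LN^2+2NL(2N+1)\le9LN^2$. This is at most $1/\eta_l$ for every $l$, so Taylor's theorem gives the stated decrease of the loss.

Finally, let $v\in V_l$ be hidden. Apply (2.5) with $h=1$ on its incoming edges, $h=-1$ on its outgoing edges, and $h=0$ elsewhere. The right side vanishes, so the first-order terms in $D_v^+-D_v$ cancel:
$$D_v^+-D_v=\eta_l^2\sum_{e\text{ into }v}(\partial_e\mathcal R)^2-\eta_l\eta_{l+1}\sum_{e\text{ out of }v}(\partial_e\mathcal R)^2.$$
Its absolute value is at most $\eta_l\sum_k\eta_k\|\nabla_k\mathcal R\|^2\le2\eta_L(\mathcal R-\mathcal R^+)$. ∎

## Appendix B. Proofs for fast transforms

By Lemma 3.3 we may take $\Phi_p\equiv\phi>0$. Give a path the type $d\in\{0,1\}^L$, where $d_l=1$ if its $l$-th edge is a cross edge. In both theorems, $\omega_p$ depends only on the type.

Suppose the straight and cross edges of layer $l$ have weights $z_l(0)$ and $z_l(1)$, as they do initially. Then $\mathcal R=Nr$, where
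$$r(z_1,\dots,z_L)=\frac12\sum_d\omega_d\Big(\prod_lz_l(d_l)-\phi\Big)^2.$$
An edge lies on exactly one path of each compatible type. So $\partial_e\mathcal R$ equals the corresponding partial derivative of $r$. Gradient descent on $\mathcal R$ is therefore gradient descent on $r$, with the same rate $\eta$. By symmetry $z_1=\dots=z_K$ at all times, where $K=L-1$.

As in Lemma 4.6, one step changes $\|z_1\|^2-\|z_L\|^2$ by at most $\eta^2\|\nabla r\|^2$. Consequently, if all steps so far satisfy
$$r^+\le r-\tfrac\eta2\|\nabla r\|^2, \tag{B.1}$$
then the current iterate satisfies
$$\big|\,\|z_1\|^2-\|z_L\|^2-1\,\big|\le2\eta\,r_0, \tag{B.2}$$
where $r_0$ is the initial value of $r$.

### B.1 Proof of Theorem 5.1

Let $\xi=(1,1)/\sqrt2$ and $\xi^\perp=(1,-1)/\sqrt2$. Here $r=\frac12\|z_1\otimes\dots\otimes z_L-\xi^{\otimes L}\|^2$ and $r_0=1/2$. Write $z_1=x\xi+y\xi^\perp$ and $q=x^2+y^2$, so that initially $x=y=2^{-1/2}$. The last layer keeps the form $z_L=\alpha\xi$, since
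$$\nabla_Lr=(\alpha q^K-x^K)\xi,\qquad\nabla_lr=\alpha^2q^{K-1}z_1-\alpha x^{K-1}\xi\quad(l<L).$$
With $s=\alpha q^{K/2}$ and $\chi=x^Kq^{-K/2}$,
$$2r=(s-\chi)^2+1-\chi^2. \tag{B.3}$$

**Descent.** Suppose (B.1) has held so far. Then $|s|\le2|\chi|\le2$ by (B.3), and $|q-\alpha^2-1|\le\eta$ by (B.2). These imply $1-\eta\le q\le3$ and $q^K\ge1/2$. They also imply $q^K\le4L$: either $\alpha^2\ge1/L$ and $q^K\le4/\alpha^2$, or $q\le1+2/L$ and $q^K<8$.

Put $B_l=\sqrt q$ for $l<L$ and $B_L=2q^{-K/2}$. Then
$$\|z_l\|\le B_l,\qquad\prod_lB_l=2,\qquad\sum_lB_l^{-2}\le2L,\qquad\|\nabla_lr\|\le2/B_l.$$
Along the next step, $\|z_l\|\le B_l(1+2\eta B_l^{-2})$. The product of these bounds is at most $2\exp(4\eta L)\le2.3$. Arguing as in Lemma 4.6, the Hessian has norm at most $2L(2.3^2+3.3\cdot2.3)\le32L$. So (B.1) holds at every step.

**Gradient bound.** Since $y^+=(1-\eta s^2/q)\,y$, we have $y^2\le1/2$ throughout. Hence $x^2\ge\frac12-\eta$ and
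$$\chi^2=(1-y^2/q)^K\ge2^{-K}(1-2\eta)^K\ge1/N.$$
For $l<L$, the component of $\nabla_lr$ orthogonal to $z_1$ has length $|s\chi y/x|/\sqrt q$. Let $\ell=\log(1/\chi^2)$. Then $Ky^2/x^2\ge\ell$ and $\chi^2\ell\le1/2$. Using $(s-\chi)^2+s^2\ge\chi^2/2$, we obtain
$$\|\nabla r\|^2\ge\tfrac13\big[(s-\chi)^2+s^2\chi^2\ell\big]\ge\tfrac16\big[(s-\chi)^2+\chi^4\ell\big]. \tag{B.4}$$
If $\chi^2\ge1/2$, then $\ell\ge1-\chi^2$ and (B.3) give $\|\nabla r\|^2\ge r/12$.

**Upper bound on the time.** Let $\gamma=1-2r\le\chi^2$ and $\tau=\max(\gamma,1/N)$. While $\gamma<1/2$,
$$\gamma^+\ge\gamma+\frac\eta{12}\,\tau^2\log(1/\tau).$$
For $\chi^2\le1/2$, this follows from (B.4), because $\tau^2\log(1/\tau)$ increases on $(0,1/2]$. For $\chi^2\ge1/2$, it follows from $\|\nabla r\|^2\ge1/48$.

Thus $\gamma$ spends $O(2^k/(\eta k))$ steps in $[2^{-k},2^{1-k})$ for $2\le k\le L$, and $O(2^L/(\eta L))$ steps below $2^{-L}$. The sum is $O(N)$. Afterwards $\chi^2\ge\gamma\ge1/2$, and $r$ contracts by the factor $1-\eta/24$ at each step.

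**Lower bound on the time.** While $z_1$ is within $1/L$ of its initial value, $\chi^2=O(1/N)$. During this period $2r\ge1-O(1/N)$, and
$$\|\nabla_1r\|\le s^2/\sqrt q+|s\chi/x|=O(1/N).$$
The period therefore lasts $\Omega(N/(\eta L))=\Omega(N)$ steps. ∎

### B.2 Proof of Theorem 5.2

Write $z_1=(a,b)$ and $z_L=(\alpha,\beta)$. The observed entries take the values
$$P_1=a^K\alpha,\qquad P_2=a^K\beta,\qquad P_3=a^{K-1}b\alpha,$$
and $2r=(P_1-1)^2+(P_2-1)^2+K(P_3-1)^2$, with $r_0=(L+1)/2$. Let $H$ be the sum of $\varphi$ over the $2L$ coordinates of $z$. Initially $H=(L+1)/4$. As in (4.1), $\langle\nabla H,\nabla r\rangle\ge0$ when $z\ge0$.

**Descent.** Suppose that so far $z\ge0$, $H\le L$ and (B.1) have held. The bound on $H$ gives $a,b=O(1)$ and $\alpha,\beta=O(\sqrt L)$. Since $P_1,P_2=O(\sqrt L)$, inequality (B.2) gives, for $C$ large,
$$a^2\le1+1/L+O(L)\,a^{-2K}.$$
So either $a^{2K}=O(L^2)$ or $a^2\le1+2/L$. In both cases $\max(a,1)^K=O(L)$.

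Each monomial in $r$ has at most one cross factor. Hence, within distance $1/L$ of $z$, all its partial products are $L^{O(1)}$. So are the gradient and Hessian of $r$, with exponents independent of $C$. For $C$ large, the next step stays in this ball, preserves $z\ge0$ as in Lemma 4.6, and satisfies (B.1).

Along each step $\varphi''(s)=1+\log s\le O(\log L)$. The total increase of $H$ is therefore at most
$$O(\log L)\,\eta^2\sum_t\|\nabla r\|^2=O(\eta L\log L)\le1.$$
Thus $H\le L$ still holds, which closes the induction.

**Gradient bound.** The initial gradient has squared norm $2$. From the first step on, therefore,
$$\eta\le r_0-r\le P_1+P_2+KP_3\le L^{O(1)}a^{K-1}.$$
Since $K\ge2$, both $a^{K-1}$ and $a^K$ are at least $L^{-O(1)}$. The partial derivatives with respect to $\beta$, one hidden cross weight, and $\alpha$ are
$$a^K(P_2-1),\qquad a^{K-1}\alpha(P_3-1),\qquad a^K(P_1-1)+Ka^{K-1}b(P_3-1).$$
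If $P_1,P_3\le1/2$, the third has modulus at least $a^K/2$, while $r\le L$. Otherwise $\alpha\ge L^{-O(1)}$, and solving this triangular system gives $|P_k-1|\le L^{O(1)}\|\nabla r\|$ for each $k$. In both cases $\|\nabla r\|^2\ge L^{-O(1)}r$. By (B.1), $r$ contracts by the factor $1-L^{-O(1)}$ at each step.

Every entry of $M$ equals $P_1(P_3/P_1)^k(P_2/P_1)^{k'}$ with $0\le k\le K$ and $k'\in\{0,1\}$. Once $L\sqrt r$ is below a small constant, all entries are within $O(L\sqrt r)$ of $1$. ∎

## Appendix C. Proof of Theorem 6.1

Put $F=M-\Phi$ and $\zeta=\|Z\|$. Up to an additive constant, the empirical loss is
$$\hat{\mathcal R}=\tfrac12\langle F\Sigma,F\rangle-\langle Z,F\rangle .$$
Since $\zeta\le\delta\le1/10$,
$$\tfrac15\|F\|^2-\zeta^2\le\hat{\mathcal R}\le\|F\|^2+\zeta^2. \tag{C.1}$$
Initially $\hat{\mathcal R}\le\frac18(1+\delta)+\frac\delta2\le\frac14$. Whenever $\|F\|\ge1$, we have $\hat{\mathcal R}\ge\frac12-\frac32\delta>\frac14$. So while the loss decreases, $\|F\|\le1$, and the total decrease is at most $1/2$.

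Let $\Xi=F(\Sigma-I)-Z$. The gradient of $\hat{\mathcal R}$ equals the gradient of (2.2) with $\omega\equiv1$ and target $\Phi-\Xi$, where $\Xi$ is held fixed. When $\|F\|\le1$, we have $\|\Xi\|\le2\delta<m$, so this target has the signs of $\Phi$ on all paths. Take $\sigma_e\in\{\pm1\}$ from Lemma 3.3. In the variables $\sigma_ew_e$, the terms $\beta_e$ of (2.4) are nonnegative, so each step preserves $\sigma_ew_e\ge0$.

The rest of Lemma 4.6 also holds for $\hat{\mathcal R}$. Each layer moves by at most $2N\eta_L\le1/(2L)$. The Hessian bound becomes $9(1+\delta)LN^2\le1/\eta_L$. The cancellation in $D_v^+-D_v$ holds for every target. The induction in the proof of Theorem 4.2 therefore gives (4.3) and $\sigma_ew_e\ge0$ at all times.

By Lemma 4.5 and (A.3),
$$\|\nabla\hat{\mathcal R}\|\ge\lambda\|F\|-N\sqrt L\,\|\Xi\|\ge\tfrac\lambda2\|F\|-N\sqrt L\,\zeta.$$
Let $B=9LN^2\zeta^2/\lambda^2$. Together with (C.1), this gives
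$$\|\nabla\hat{\mathcal R}\|^2\ge\tfrac{\lambda^2}8\|F\|^2-LN^2\zeta^2\ge\tfrac{\lambda^2}8(\hat{\mathcal R}-B).$$
Hence $\hat{\mathcal R}^+-B\le(1-\eta_1\lambda^2/16)(\hat{\mathcal R}-B)$, and so
$$\hat{\mathcal R}(t)\le B+\tfrac14\left(1-\eta_1\lambda^2/16\right)^t.$$
The left inequality in (C.1) completes the proof. ∎
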